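# Entanglement Dynamics of Random Hamiltonians from the Averaged Density Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

**We prove that the disorder-averaged density matrix determines the mean von Neumann entropy of most subsystems of at most half the system, up to an error set by the quantum Fisher information. Let a state of $n$ qubits depend smoothly on independent Gaussian parameters, with mean total quantum Fisher information $\mathcal F$. On average over the subsystems of any size up to $n/2$, the entropy of the averaged state exceeds the averaged entropy by $o(n)$ whenever $\mathcal F=o(n)$. The explicit bound does not involve the number of parameters, is optimal up to a logarithm, and fails beyond half the system. It applies to $H=H_0+\sum_i g_iV_i$ with arbitrary $H_0$, $V_i$ and initial state, and the error is subextensive while $t^2\|\sum_iV_i^2\|=o(n)$. As an application, we find the mean entanglement entropy of random $k$-body spin and SYK Hamiltonians started from a basis state, up to $o(n)$, for $\sqrt{n\log n}\ll k\le n$ and $t=o(n)$. It is a Bessel series, which reduces to the GUE curve at exactly one value of $k/n$ in each model.**

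## 1 Introduction

A part of an isolated quantum system thermalizes by becoming entangled with the rest. Random Hamiltonians are among the few settings where this process can be followed analytically. For the Gaussian Unitary Ensemble (GUE), the averaged reduced density matrix and its low moments are known as functions of time [1–3].

These calculations rely on Haar-distributed eigenvectors, and they reach only polynomials in the state. Chernowitz and Gritsev [1] end their study with the two corresponding problems: to compute the von Neumann entropy, and to treat ensembles that are not unitarily invariant. For such ensembles they compute the averaged density matrix numerically, and they find the SYK model to be especially close to the GUE.

This raises the question of what an averaged density matrix says about entanglement. It can be mixed because each sample is entangled, or because the samples differ from one another. Spins precessing in random fields have a highly mixed average and no entanglement at all.

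We show that the second effect is controlled by one number, for every Gaussian ensemble. Let $\mathcal F$ be the mean quantum Fisher information of an $n$-qubit state, summed over the couplings, and put $\mathcal E=1+\mathcal F$. On average over the subsystems $A$ of size $fn<n/2$,

$$0\le S(\mathbb E\rho_A)-\mathbb E\,S(\rho_A)\le 10\,\mathcal E+\frac{2\,\mathcal E}{1-2f}\log\Big(2+\frac{2n}{\mathcal E}\Big). \tag{1}$$

A companion bound covers $f=1/2$ (Theorem 1). Whenever $\mathcal F=o(n)$, the extensive part of the mean entanglement entropy across a typical cut thus follows from a one-copy calculation. No replicas or symmetries are needed. We use this to solve the entanglement dynamics of random $k$-body Hamiltonians with $k\gg\sqrt{n\log n}$ at times $t=o(n)$ (Theorem 3), and with $1\ll k\ll n$ at fixed time (Theorem 4).

Special cases of the principle are known. It holds for Haar-random states [4]. It also holds for suitably chosen pure-state decompositions of many copies of a mixed state [5]. In gravity, the entropy of the averaged state has been identified with the Hawking entropy [6]. Qi, Shangnan and Yang [7] computed the difference in (1) for random tensor networks and for thermal and thermofield-double SYK states. They conjectured that for black hole radiation it vanishes before the Page time.

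For states diagonal in a fixed basis, Gross's logarithmic Sobolev inequality [8] bounds the difference by $\mathcal F/2$. Mutual information has also been bounded by Fisher information in estimation theory [9]. For a whole quantum system with many parameters, no dimension-free bound of this kind holds (Section 5.3). The content of (1) is that discarding more than half of the qubits at random restores it, up to a logarithm.

Entanglement growth in SYK has been studied through replica saddle points [10] and numerically [11]. Rigorous results at large interaction order concern the density of states [12, 13], local laws and delocalization [14].

Section 2 fixes the setting. The proof of (1) consists of two averages, over the bipartition in Section 3 and over the couplings in Section 4. Section 5 states and discusses the theorems. Supporting calculations are in the appendices.

## 2 Setup

### 2.1 Bipartite Systems

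The Hilbert space is $\mathcal H=(\mathbb C^2)^{\otimes n}$. A subsystem is a set $A$ of qubits, and the bath $B$ is its complement. Subscripts denote marginals, and auxiliary spaces are finite-dimensional. Logarithms are natural. We write $S$ for the von Neumann entropy, $D$ for the relative entropy and $\|\cdot\|_p$ for the Schatten norm.

Let $g\in\mathbb R^M$ be a standard Gaussian vector, and let $\rho(g)$ be a continuously differentiable ($C^1$) family of density matrices on $\mathcal H$. With $\bar\rho=\mathbb E_g\rho$, the quantity of interest is

$$\chi_A=S(\bar\rho_A)-\mathbb E_gS(\rho_A)\ge0 .$$

This is the Holevo information that $A$ holds about $g$. Its average over all sets of size $a$ is denoted $\chi_a$.

Two standard facts will be used. For any state $\sigma_A$ independent of $g$,

$$\mathbb E_gD(\rho_A\|\sigma_A)=\chi_A+D(\bar\rho_A\|\sigma_A)\ge\chi_A. \tag{2}$$

Data processing and the bound $|S(\rho_{A\cup i})-S(\rho_A)|\le\log2$ give

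$$0\le\chi_{a+1}-\chi_a\le2\log2. \tag{3}$$

### 2.2 Gaussian Measure and Fisher Information

If $\rho(g)$ has eigenvalues $\lambda_j$ and eigenvectors $|j\rangle$, its mean quantum Fisher information is

$$\mathcal F=\mathbb E_g\sum_{i=1}^M\ \sum_{\lambda_j+\lambda_l>0}\frac{2\,|\langle j|\partial_i\rho|l\rangle|^2}{\lambda_j+\lambda_l}.$$

We will mostly work with a purification. This is a $C^1$ family of unit vectors $\psi(g)\in\mathcal H\otimes K$ with marginal $\rho(g)$. Its Hermite expansion is

$$\psi=\sum_{m\ge0}\psi_m,\qquad \psi_m=\frac1{\sqrt{m!}}\sum_{i_1,\dots,i_m}\Psi_{i_1\dots i_m}\,{:}g_{i_1}\cdots g_{i_m}{:}\,, \tag{4}$$

where the colons denote Wick ordering and $\Psi_{i_1\dots i_m}=(m!)^{-1/2}\,\mathbb E_g\,\partial_{i_1}\cdots\partial_{i_m}\psi$. Orthogonality of the Hermite polynomials gives

$$\mathbb E_g|\psi\rangle\langle\psi|=\sum_m\mathbb E_g|\psi_m\rangle\langle\psi_m|,\qquad \mathbb E_g|\psi_m\rangle\langle\psi_m|=\sum_{i_1,\dots,i_m}|\Psi_{i_1\dots i_m}\rangle\langle\Psi_{i_1\dots i_m}|. \tag{5}$$

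The sensitivity of $\psi$ to the couplings equals its mean degree:

$$\mathcal D:=\mathbb E_g\sum_i\|\partial_i\psi\|^2=\sum_m m\,\mathbb E_g\|\psi_m\|^2. \tag{6}$$

## 3 First Average: Bipartitions

Throughout Sections 3 and 4 we fix

$$0<f<\tfrac12,\qquad 0<\eta<1,\qquad 0<\alpha\le1,\qquad (2/\eta)^\alpha\le\frac{1-f}{f}. \tag{7}$$

In the average $\mathbb E_A$, each qubit belongs to $A$ independently with probability $f$.

A tilde means that the depolarizing channel $X\mapsto(1-\eta)X+\frac\eta2\,\mathbb 1_i\otimes\mathrm{Tr}_iX$ has been applied to every qubit $i$ of $\mathcal H$. For $\omega\ge0$ and any collection $C$ of tensor factors containing qubit $i$,

$$\tilde\omega_C\ge\frac\eta2\,\mathbb 1_i\otimes\tilde\omega_{C\setminus i},\qquad \tilde\omega\ge(1-\eta)^n\omega . \tag{8}$$

### 3.1 An Operator Inequality

We need a lemma of Lin, Kim and Hsieh [15, Lemma 1]. For a positive definite operator $\omega$ on three systems $X,Y,Z$,

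$$\omega_X^{-1}\otimes\omega_{YZ}\le\omega_{XY}^{-1}\otimes\omega_Z. \tag{9}$$

We also use that $x\mapsto x^\alpha$ preserves the operator order and that inversion reverses it.

**Lemma 1.** *Let $\omega\ge0$ act on $\mathcal H\otimes R$, with $\omega_R$ invertible. Then*

$$\mathbb E_A\big[\tilde\omega_A^{-\alpha}\otimes\tilde\omega_{BR}^{\alpha}\big]\le\mathbb 1 .$$

*Proof.* By (8), $\tilde\omega$ is positive definite. Put $Y_A=\tilde\omega_A^{-\alpha}\otimes\tilde\omega_{BR}^\alpha$. For $i\notin A$ we have

$$Y_A\le Y_{A\cup i}\le\Big(\frac{1-f}f\Big)^2Y_A . \tag{10}$$

The left inequality follows from (9) with qubit $i$ as the middle system. For the right one, apply (8) to each factor:

$$\tilde\omega_{A\cup i}^{-1}\otimes\tilde\omega_{(B\setminus i)R}\le\frac2\eta\,\tilde\omega_A^{-1}\otimes\mathbb 1_i\otimes\tilde\omega_{(B\setminus i)R}\le\frac4{\eta^2}\,\tilde\omega_A^{-1}\otimes\tilde\omega_{BR}.$$

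Then take the power $\alpha$ and use (7). Applying (9) with $R$ as the middle system gives a further relation,

$$Y_A\le\tilde\omega_{AR}^{-\alpha}\otimes\tilde\omega_B^{\alpha}=Y_B^{-1}. \tag{11}$$

For $1\le y\le(1-f)^2/f^2$,

$$(1-f+fy)\Big(f+\frac{1-f}y\Big)-1=(y-1)\Big(f^2-\frac{(1-f)^2}y\Big)\le0 .$$

By (10) we may substitute $y=Y_A^{-1/2}Y_{A\cup i}Y_A^{-1/2}$. Conjugating back gives

$$(1-f)Y_A+fY_{A\cup i}\le\big(fY_A^{-1}+(1-f)Y_{A\cup i}^{-1}\big)^{-1}. \tag{12}$$

So an arithmetic mean is bounded by the harmonic mean with the weights exchanged.

Let $\mathsf A_i$ and $\mathsf H_i$ be the operations that average a family $Y$ over the membership of qubit $i$, as on the left and right of (12). Both preserve the operator order and commute with multiplication by positive constants. Hence $\mathsf H_{i+1}\cdots\mathsf H_nY$ still satisfies (10) for qubit $i$, and (12) applies to it. Replacing $\mathsf A_i$ by $\mathsf H_i$ for $i=n,\dots,1$ in turn, we get

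$$\mathbb E_AY_A=\mathsf A_1\cdots\mathsf A_nY\le\mathsf H_1\cdots\mathsf H_nY=\big(\mathbb E_AY_B^{-1}\big)^{-1}\le\big(\mathbb E_AY_A\big)^{-1}.$$

The last step uses (11). A positive definite operator bounded by its own inverse is at most $\mathbb 1$. ∎

As a check, take $\omega=\mathbb 1$ and $R$ trivial. The average is then $(f2^\alpha+(1-f)2^{-\alpha})^n$. This is at most one exactly when $2^\alpha\le(1-f)/f$, which is condition (7) as $\eta\to1$.

### 3.2 Adding an Arbitrary Register

The next lemma says that no fixed register $R'$ can purify a random minority of the qubits to an appreciable degree. Monogamy of this kind also underlies the strong converse for the erasure channel, proved by a different method in [16].

From now on, $\sigma$ is the depolarized version of $\bar\rho$.

**Lemma 2.** *Let $\Psi\in\mathcal H\otimes R\otimes R'$ and $\omega=|\Psi\rangle\langle\Psi|$. If the marginal of $\omega$ on $\mathcal H$ is at most $\bar\rho$, then*

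$$\mathbb E_A\,\mathrm{Tr}\big[\omega_{AR'}^{1+\alpha}\,\sigma_A^{-\alpha}\big]\le(1-\eta)^{-\alpha n}.$$

*Proof.* We may assume $\Psi\ne0$ and shrink $R$ to the support of $\omega_R$. The Schmidt decomposition gives $\omega_{AR'}^\alpha\Psi=\omega_{BR}^\alpha\Psi$. The trace therefore equals $\langle\Psi|\sigma_A^{-\alpha}\otimes\omega_{BR}^\alpha|\Psi\rangle$.

The hypothesis gives $\sigma_A\ge\tilde\omega_A$, and (8) gives $\omega_{BR}\le(1-\eta)^{-n}\tilde\omega_{BR}$. So the trace is at most

$$(1-\eta)^{-\alpha n}\langle\Psi|\tilde\omega_A^{-\alpha}\otimes\tilde\omega_{BR}^\alpha|\Psi\rangle .$$

Now apply Lemma 1 to $\mathrm{Tr}_{R'}\omega$ and use $\|\Psi\|\le1$. ∎

## 4 Second Average: Gaussian Couplings

For a given $A$, we regard a vector in $\mathcal H\otimes K$ as a matrix with rows indexed by $A$ and columns by $BK$. Schatten norms of vectors refer to this matrix. Put

$$p=2+2\alpha\in(2,4],\qquad\theta=\frac12-\frac1p=\frac\alpha p .$$

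### 4.1 A Single Hermite Degree

We use the noncommutative Khintchine inequality [17] in the following form, proved in Appendix A. For rectangular matrices $x_i$,

$$\mathbb E_g\Big\|\sum_ig_ix_i\Big\|_p^p\le\frac{6^{p/2}}2\Big[\mathrm{Tr}\Big(\sum_ix_ix_i^\dagger\Big)^{p/2}+\mathrm{Tr}\Big(\sum_ix_i^\dagger x_i\Big)^{p/2}\Big]. \tag{13}$$

The two traces are the $p$-th powers of the norms of the block row and the block column formed by the $x_i$. In other words, the index $i$ is attached either to the columns or to the rows. Iterating (13) for polynomials of higher degree is a standard device [18, 19].

**Lemma 3.** *For every $m\ge0$,*

$$\big(\mathbb E_A\mathbb E_g\|\sigma_A^{-\theta}\psi_m\|_p^p\big)^{1/p}\le(6e)^{m/2}(1-\eta)^{-\theta n}.$$

*Proof.* Take independent copies $g^{(1)},\dots,g^{(m)}$ of $g$, and define

$$\Phi=\sum\Psi_{i_1\dots i_m}\,g^{(1)}_{i_1}\cdots g^{(m)}_{i_m}.$$

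For $m=0$ this is $\psi_0$. For $m\ge1$, realize $g$ as $m^{-1/2}\sum_lg^{(l)}$. Then

$$\mathbb E\big[g^{(1)}_{i_1}\cdots g^{(m)}_{i_m}\,\big|\,g\big]=m^{-m/2}\,{:}g_{i_1}\cdots g_{i_m}{:}\,,$$

so $\psi_m=(m^m/m!)^{1/2}\,\mathbb E[\Phi\,|\,g]$. By Jensen's inequality and $m^m/m!\le e^m$,

$$\mathbb E_g\|\sigma_A^{-\theta}\psi_m\|_p^p\le e^{mp/2}\,\mathbb E\|\sigma_A^{-\theta}\Phi\|_p^p .$$

Apply (13) to $g^{(1)},\dots,g^{(m)}$ in turn. This gives

$$\mathbb E\|\sigma_A^{-\theta}\Phi\|_p^p\le6^{mp/2}\,2^{-m}\sum_{I\subseteq\{1,\dots,m\}}\|\sigma_A^{-\theta}\Psi^{I}\|_p^p .$$

Here $\Psi^I$ is the coefficient tensor read as a matrix. Its rows are indexed by $A$ and $(i_l)_{l\in I}$, and its columns by everything else.

Let $R'$ carry the indices in $I$, and let $R$ carry $K$ and the remaining indices. The tensor is then a vector $\Psi\in\mathcal H\otimes R\otimes R'$. By (5), its marginal on $\mathcal H$ is at most $\bar\rho$. With $\omega=|\Psi\rangle\langle\Psi|$,

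$$\|\sigma_A^{-\theta}\Psi^I\|_p^p=\mathrm{Tr}\big(\sigma_A^{-\theta}\omega_{AR'}\sigma_A^{-\theta}\big)^{1+\alpha}\le\mathrm{Tr}\big[\omega_{AR'}^{1+\alpha}\sigma_A^{-\alpha}\big].$$

This is the Araki–Lieb–Thirring inequality, $\mathrm{Tr}(YXY)^r\le\mathrm{Tr}\,Y^rX^rY^r$ for $X,Y\ge0$ and $r\ge1$. Lemma 2 bounds the average of each term over $A$ by $(1-\eta)^{-\alpha n}$. Taking $p$-th roots finishes the proof. ∎

### 4.2 Summing the Degrees

As in Gross's derivation of logarithmic Sobolev inequalities from hypercontractivity [8], the entropy appears as the derivative of a norm inequality.

**Lemma 4.** *If $\mathcal D<\infty$, then*

$$\mathbb E_A\mathbb E_gD(\rho_A\|\sigma_A)\le\Big(2+\frac2\alpha\Big)(1+2\mathcal D)+n\log\frac1{1-\eta}.$$

*Proof.* On the strip $0\le\mathrm{Re}\,z\le1$ define

$$\psi^{(z)}=\sum_me^{-2zm}\psi_m,\qquad\varphi(z)=\mathbb E_A\mathbb E_g\,\langle\psi|\,\rho_A^{\theta z}\,\sigma_A^{-\theta z}\,|\psi^{(z)}\rangle .$$

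Powers of $\rho_A$ are taken on its support. The function $\varphi$ is bounded and continuous on the strip and analytic inside it, and $\varphi(0)=1$.

If $\mathrm{Re}\,z=0$, both matrix powers are contractions and $\mathbb E_g\|\psi^{(z)}\|^2=1$. Hence $|\varphi(z)|\le1$.

If $\mathrm{Re}\,z=1$, use Hölder's inequality with the dual exponent $p'=2/(1+2\theta)$. The singular values of $\rho_A^\theta\psi$ are $\mu_j^{1/2+\theta}$, where the $\mu_j$ are the eigenvalues of $\rho_A$. Thus $\|\rho_A^\theta\psi\|_{p'}=1$, and Lemma 3 gives

$$|\varphi(z)|\le\sum_me^{-2m}(6e)^{m/2}(1-\eta)^{-\theta n}\le e\,(1-\eta)^{-\theta n}=:\Lambda .$$

The three-lines theorem now yields $|\varphi(x)|\le\Lambda^x$ for $0\le x\le1$. To differentiate at zero, write

$$\frac{\varphi(x)-1}x=\mathbb E_A\mathbb E_g\Big\langle\frac{\sigma_A^{-\theta x}\rho_A^{\theta x}\psi-\psi}x\,\Big|\,\psi^{(x)}\Big\rangle-\sum_m\frac{1-e^{-2xm}}x\,\mathbb E_g\|\psi_m\|^2 .$$

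As $x\downarrow0$, the first vector converges boundedly to $\theta(\log\rho_A-\log\sigma_A)\psi$, while $\psi^{(x)}\to\psi$ in $L^2$. The sum tends to $2\mathcal D$ by (6) and monotone convergence. Therefore

$$\theta\,\mathbb E_A\mathbb E_gD(\rho_A\|\sigma_A)-2\mathcal D\le\log\Lambda=1+\theta n\log\frac1{1-\eta}.$$

Since $1/\theta=2+2/\alpha$, this is the claim. ∎

## 5 Final Results and Discussion

### 5.1 Averaged Entropy and Entropy of the Average

**Theorem 1.** *Let $\rho(g)$ be a $C^1$ family of states of $n$ qubits, with $g$ standard Gaussian in any finite dimension. Let $\mathcal E$ be a finite number such that $\mathcal E\ge1+\mathcal F$, or such that $\mathcal E\ge1+2\mathcal D$ for some $C^1$ purification. Put $L=\log(2+2n/\mathcal E)$. Then*

$$\chi_a\le10\,\mathcal E+\frac{2\,\mathcal EL}{1-2a/n}\qquad\text{for }a<n/2, \tag{14}$$

$$\chi_a\le12\,\mathcal E+3\sqrt{n\,\mathcal EL}\qquad\text{for }a\le n/2. \tag{15}$$

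*Proof.* Suppose first that $\mathcal E\ge1+2\mathcal D$, and let $0<a<n/2$. Choose

$$f=\frac an,\qquad\eta=\frac{\mathcal E}{n+\mathcal E},\qquad\alpha=\min\Big\{1,\ \frac1L\log\frac{1-f}f\Big\}.$$

Then $\log(2/\eta)=L$, so (7) holds. Also $n\log\frac1{1-\eta}\le\mathcal E$. Since $\log\frac{1-f}f\ge2(1-2f)$, we have $2/\alpha\le2+L/(1-2f)$. Lemma 4 and (2) give

$$\mathbb E_A\chi_A\le5\,\mathcal E+\frac{\mathcal EL}{1-2f}.$$

The size $|A|$ is binomial with integer mean $a$, which is therefore its median. So $|A|\ge a$ with probability at least $1/2$. By (3), $\chi_a\le2\,\mathbb E_A\chi_A$, and (14) follows.

For (15), let $\delta=2\sqrt{\mathcal EL/n}$. If $\delta\ge1$, the trivial bound $\chi_a\le a\log2$ suffices. Otherwise apply (14) at $a'=\lfloor n(1-\delta)/2\rfloor$ and use (3):

$$\chi_a\le10\,\mathcal E+\frac{2\mathcal EL}\delta+(n\delta+2)\log2\le12\,\mathcal E+3\sqrt{n\mathcal EL}.$$

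Now suppose that $\mathcal E\ge1+\mathcal F$. Put $\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon2^{-n}\mathbb 1$, with eigenvalues $\lambda_j'\ge(1-\varepsilon)\lambda_j$. The matrix $\sqrt{\rho_\varepsilon}$, read as a vector, is a $C^1$ purification of $\rho_\varepsilon$, and

$$\|\partial_i\sqrt{\rho_\varepsilon}\|_2^2=\sum_{j,l}\frac{(1-\varepsilon)^2|\langle j|\partial_i\rho|l\rangle|^2}{(\sqrt{\lambda_j'}+\sqrt{\lambda_l'})^2}.$$

Terms with $\lambda_j=\lambda_l=0$ vanish because $\rho\ge0$ for all $g$. So this purification has $2\mathcal D\le\mathcal F$. Apply the first case and let $\varepsilon\to0$. ∎

Appendix B extends the theorem to pure fermionic states of fixed parity.

### 5.2 Arbitrary Gaussian Hamiltonians

Let $H_0,V_1,\dots,V_M$ be any Hermitian operators on $\mathcal H$, and set

$$H=H_0+\sum_ig_iV_i,\qquad v^2=\Big\|\sum_iV_i^2\Big\|,\qquad\psi(t)=e^{-iHt}\psi(0).$$

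The initial pure state is arbitrary, but does not depend on $g$.

**Theorem 2.** *Let $S_a(t)$ be the entanglement entropy of $\psi(t)$, averaged over $g$ and over the subsystems of size $a$. Let $\bar S_a(t)$ be the average of $S(\bar\rho_A(t))$ over the same subsystems. With $\mathcal E=1+2v^2t^2$ and $L=\log(2+2n/\mathcal E)$,*

$$0\le\bar S_{\min(a,n-a)}(t)-S_a(t)\le12\,\mathcal E+3\sqrt{n\,\mathcal EL}.$$

*The right side is $o(n)$ if $vt=o(\sqrt n)$. If $vt$ is bounded and $a/n$ stays away from $1/2$, the difference is $O(\log n)$.*

*Proof.* Duhamel's formula gives $\partial_j\psi(t)=-i\int_0^te^{-iH(t-u)}V_j\,\psi(u)\,du$. By Cauchy–Schwarz,

$$\sum_j\|\partial_j\psi(t)\|^2\le t\int_0^t\Big\langle\psi(u)\Big|\sum_jV_j^2\Big|\psi(u)\Big\rangle du\le v^2t^2 .$$

Since $S_a=S_{n-a}$, Theorem 1 applies. ∎

The bound does not involve $H_0$, which may be integrable, chaotic or localized, and of any strength. Because $\chi_A\ge0$, Markov's inequality turns it into a statement about most individual subsystems. If the ensemble and the initial state are permutation invariant, it holds for every subsystem.

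### 5.3 Sharpness

Write $h(y)$ for the entropy of a qubit with polarization $y$:

$$h(y)=-\tfrac{1+y}2\log\tfrac{1+y}2-\tfrac{1-y}2\log\tfrac{1-y}2 .$$

**The time window and the logarithm.** Take $H=n^{-1/2}\sum_ig_iX_i$, with $X_i$ the Pauli matrix on qubit $i$, and start from $|0\dots0\rangle$. Then $v=1$, $\mathcal F=4t^2$, and the state stays a product. Yet $\chi_a=a\,h(e^{-2t^2/n})$. This is extensive when $t$ is of order $\sqrt n$, so the window in Theorem 2 cannot be enlarged. For $1\le t\ll\sqrt n$ it is asymptotic to $(a/n)\,t^2\log(n/t^2)$, so (14) needs its logarithm.

**The threshold at one half.** With $d=2^n$ and $g\in\mathbb R^{d-1}$, let

$$\psi=\frac{(1,g_1,\dots,g_{d-1})}{\sqrt{1+|g|^2}} .$$

Then $\mathcal D\le\mathbb E\,\frac{d-1}{1+|g|^2}\le3$, and $\mathcal F\le4\mathcal D\le12$. The averaged state is diagonal with entries at most $6/d$, while $S(\rho_A)\le|B|\log2$. Hence

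$$\chi_A\ge(2|A|-n)\log2-\log6. \tag{16}$$

Bounded Fisher information is thus compatible with an extensive $\chi_a$ at every fraction above one half. Placing this example on $A$ alone shows that the average over subsystems cannot be dropped either.

**The approach to the threshold.** Take $n/\ell\ge2$ independent copies of the last example, each on $\ell$ qubits with $\ell$ large. We may use $\mathcal E=1+6n/\ell$. Let $a_1$ be the number of qubits of one block that fall in $A$. If $0\le1-2a/n\le\ell^{-1/2}$, the positive part of $2a_1-\ell$ has mean of order $\sqrt\ell$.

Since $\chi_A$ is additive over blocks and nonnegative, (16) gives $\chi_a\ge c\,n/\sqrt\ell$ for some constant $c>0$. Up to logarithms, this matches (15) at $a=n/2$ and (14) at $1-2a/n\approx\ell^{-1/2}$.

### 5.4 Bessel Function Law for Spin and SYK Models

We now consider

$$H=M^{-1/2}\sum_{P\in\mathcal P}g_PP,\qquad M=|\mathcal P|,\qquad\psi(0)=|0\dots0\rangle. \tag{17}$$

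The energy variance is one, so $t$ is the scaled time of the Bessel limit in [1]. Let $\kappa$ be the mean sign with which an element of $\mathcal P$ commutes with $Z_1$. We treat three ensembles.

| Ensemble | $\mathcal P$ | $\kappa$ |
|---|---|---|
| GUE | all Pauli strings | $0$ |
| $k$-body spins | Pauli strings of weight $k$ | $1-\dfrac{4k}{3n}$ |
| SYK, even $k\le n$ | Hermitian products of $k$ out of $2n$ Majoranas | $1-\dfrac{2k(2n-k)}{n(2n-1)}$ |

For SYK the initial state is the Fock vacuum, and a subsystem is a set of fermionic modes. For spins, local unitary invariance makes all initial product states equivalent. In terms of Bessel functions, define the probabilities

$$w_m(t)=\Big(\frac{(m+1)J_{m+1}(2t)}t\Big)^2,\qquad m\ge0 .$$

**Theorem 3.** *Consider the GUE, or the spin or SYK ensemble with $k/\sqrt{n\log n}\to\infty$. Let $T_n=o(n)$. Uniformly in $0\le t\le T_n$ and in the subsystem $A$,*

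$$\mathbb E_gS(\rho_A(t))=\min(|A|,|B|)\sum_{m\ge0}w_m(t)\,h(\kappa^m)+o(n). \tag{18}$$

*Proof.* Appendix C shows that, uniformly for $t\le n$,

$$S(\bar\rho_A(t))=|A|\sum_mw_m(t)h(\kappa^m)+o(n),\qquad\mathcal D=O(1+t).$$

By permutation invariance, $\chi_A$ depends only on $|A|$. For $|A|\le n/2$ and $t\le T_n$, (15) gives $\chi_A=o(n)$. Larger subsystems follow from $S(\rho_A)=S(\rho_B)$. ∎

One can read $w_m(t)$ as the probability that $m$ interaction terms have acted, each of which multiplies the polarization of a qubit by $\kappa$. There are three cases.

1. **The GUE.** Here $\kappa^0=1$ and all higher powers vanish. The entropy per qubit of the smaller side is $\big(1-J_1(2t)^2/t^2\big)\log2$.

2. **Extensive order, $k/n\to x>0$.** The limiting curve equals the GUE curve if $x=3/4$ for spins, or $x=1$ for SYK. At every other $x$ it lies strictly below the GUE curve for all $t>0$, since $h(y)<\log2$ for $y\ne0$.

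3. **Subextensive order, $\sqrt{n\log n}\ll k\ll n$.** Entanglement builds up on the longer time scale $n/k$. At $t=\tau/(1-\kappa)$, the sum in (18) tends to

$$\frac2\pi\int_0^\pi h\big(e^{-2\tau\sin\vartheta}\big)\sin^2\vartheta\,d\vartheta . \tag{19}$$

Formula (19) is derived at the end of Appendix C. All these ensembles share the semicircular density of states [12, 13]. That density therefore determines neither the shape of the entanglement curve nor its time scale.

### 5.5 Lower Interaction Orders

For $k\ll n$ and fixed $t$ the entropy is subextensive, but (14) is still precise enough to determine it. Let $\mathcal D(t)\le t^2$ be the sensitivity (6) of the state evolved with (17).

**Theorem 4.** *Consider the spin or SYK ensemble with $k\to\infty$ and $k=o(n)$. Fix $t$, and let $|A|/n\to f\in(0,1/2]$. Then*

$$\mathbb E_gS(\rho_A(t))=\big(c\,f\,\mathcal D(t)+o(1)\big)\,k\log\frac nk,$$

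*where $c=2/3$ for spins and $c=1$ for SYK.*

The proof is in Appendix D.

In double-scaled SYK, where $k^2/n$ has a finite positive limit, $\mathcal D(t)$ is a familiar quantity. Equation (22) below gives $\mathcal D''=2G$, where $G$ is the autocorrelation of an interaction term. The chord solution [20] gives $G\to\langle\mathfrak q^{\hat m}\rangle$, with $\mathfrak q=\lim e^{-k^2/n}$. Here $\hat m$ is the number operator of an oscillator with $[b,b^\dagger]=\mathfrak q^{\hat m}$, evolved from its vacuum by $b+b^\dagger$.

The Heisenberg equations give $\langle\hat m\rangle''=2\langle\mathfrak q^{\hat m}\rangle$. So $\mathcal D(t)$ converges to the mean chord number, which is the Krylov complexity of [21]. At fixed time, the leading mean entanglement entropy is therefore proportional to that complexity.

For fixed $k$, Appendix D gives the elementary bound $\mathbb E_gS(\rho_A(t))=O(\log n)$ at fixed $t$. The resemblance between quartic SYK and the GUE, observed in [1] on eight qubits, does not extend to the entanglement entropy of large systems.

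### 5.6 Conclusions and Outlook

For a Gaussian ensemble with subextensive Fisher information, the averaged density matrix determines the mean entanglement entropy across most bipartitions, up to $o(n)$. In this regime both problems raised in [1] reduce to a one-copy average, and we have evaluated that average for spin and SYK models of large order.

The results concern mean entropies at leading order. They do not determine the relaxation curve at fixed $k$. That relaxation takes a time of order at least $\sqrt n$ in our units, at which the error in Theorem 2 is extensive. The random-field example shows that a theorem reaching such times must use more about the ensemble than its variance.

## A The Khintchine Inequality

We give the usual integration-by-parts proof of (13). Suppose first that the $x_i$ are Hermitian. Let $X=\sum g_ix_i$ have eigenvalues $\xi_j$, and put $\phi(u)=u|u|^{p-2}$. In the eigenbasis of $X$,

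$$\mathbb E\,\mathrm{Tr}|X|^p=\sum_i\mathbb E\,g_i\mathrm{Tr}[x_i\phi(X)]=\mathbb E\sum_{i,j,l}|(x_i)_{jl}|^2\,\frac{\phi(\xi_j)-\phi(\xi_l)}{\xi_j-\xi_l}.$$

The quotient means $\phi'(\xi_j)$ when $\xi_j=\xi_l$. It is at most $3(|\xi_j|^{p-2}+|\xi_l|^{p-2})$. By Hölder's inequality,

$$\mathbb E\,\mathrm{Tr}|X|^p\le6\,\mathbb E\,\mathrm{Tr}\Big[\sum_ix_i^2\,|X|^{p-2}\Big]\le6\,\Big\|\sum_ix_i^2\Big\|_{p/2}\big(\mathbb E\,\mathrm{Tr}|X|^p\big)^{1-2/p}.$$

Thus $\mathbb E\,\mathrm{Tr}|X|^p\le6^{p/2}\,\mathrm{Tr}(\sum x_i^2)^{p/2}$. Applying this to the matrices $\begin{pmatrix}0&x_i\\x_i^\dagger&0\end{pmatrix}$ gives (13).

## B Fermionic Modes

Let $\psi(g)$ be a $C^1$ family of unit vectors of fixed parity in the Fock space of $n$ modes. We check that (14) and (15) hold for $\mathcal E\ge1+2\mathcal D$.

The Hermite coefficients have the same parity as $\psi$. Every operator $\omega$ in the proof is therefore a combination of even Majorana strings, tensored with operators on the auxiliary registers.

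Let $\mathsf T_i$ be the average over conjugation by $1$, $\gamma_{2i-1}$, $\gamma_{2i}$ and $\gamma_{2i-1}\gamma_{2i}$. This positive map deletes the even strings that involve mode $i$ and fixes the other even strings. Tracing out mode $i$ is the map $2\mathsf T_i$, and we define depolarization by $(1-\eta)\,\mathrm{id}+\eta\mathsf T_i$. With these definitions (8) holds, and marginals on disjoint sets commute. None of this depends on an ordering of the modes.

Any ordering gives a Jordan–Wigner identification with qubits. For a set that is consecutive in that ordering, the fermionic marginal of an even operator equals its qubit marginal. Inequalities (3) and (10) therefore follow in the ordering $(A,i,B\setminus i)$, and (11) follows in the ordering $(A,B)$.

The rest of Lemma 1 uses only the operator order. Every other step that refers to a tensor product involves one bipartition at a time, and is carried out in the ordering $(A,B)$.

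## C The Averaged Density Matrix

Majorana strings are Pauli strings after a Jordan–Wigner transformation, so we treat the three ensembles together. Write $\mathrm{tr}=2^{-n}\mathrm{Tr}$, $\|X\|_{L^2}^2=\mathbb E\,\mathrm{tr}X^\dagger X$ and

$$\mathcal N(X)=\frac1M\sum_{P\in\mathcal P}PXP .$$

Each Pauli string $Q$ satisfies $\mathcal N(Q)=\kappa_QQ$ with $|\kappa_Q|\le1$.

The law of $H$ is invariant under conjugation by Pauli strings. Consequently, the average of a function of $H$ is a scalar, and

$$\mathbb E\,e^{iHt}Qe^{-iHt}=G_Q(t)\,Q,\qquad G_Q(t)=\mathbb E\,\mathrm{tr}\big(e^{iHt}Qe^{-iHt}Q\big).$$

### C.1 Commutation Signs

For a set $\mathcal S$ of strings, define

$$\epsilon^2=\max_{Q\notin\mathcal S}\kappa_Q^2+\frac{|\mathcal S|}M .$$

Under the hypotheses of Theorem 3, we can choose $\mathcal S$ so that $\epsilon$ decays faster than any power of $n$.

*GUE.* Take $\mathcal S=\{\mathbb 1\}$. Then $\epsilon=2^{-n}$.

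*Spins.* Let $\mathcal S$ consist of the strings of weight at most $k/10$. From $|\mathcal S|\le(30en/k)^{k/10}$ and $M\ge(3n/k)^k$ we get $|\mathcal S|/M\le e^{-k/4}$.

If $Q$ has weight $j>k/10$, then $\kappa_Q=\mathbb E(-1/3)^N$. Here $N$ is the overlap of the support of $Q$ with a random $k$-set. Hoeffding's comparison with sampling with replacement [22] gives

$$|\kappa_Q|\le\mathbb E\,3^{-N}\le\Big(1-\frac{2k}{3n}\Big)^j\le e^{-k^2/(15n)}.$$

*SYK.* Let $\mathcal S$ consist of the Majorana strings of length at most $k/10$ or at least $2n-k/10$. From $|\mathcal S|\le2(20en/k)^{k/10}$ and $M\ge(2n/k)^k$ we get $|\mathcal S|/M\le2e^{-k/4}$.

If $Q$ has length $j$, then $M\kappa_Q$ is the coefficient of $z^k$ in $(1-z)^j(1+z)^{2n-j}$. This coefficient is symmetric under $j\to2n-j$, so assume $k/10<j\le n$. Put $x=k/(2n)$ and $r=x/(1-x)$.

On the circle $|z|=r$ the polynomial has modulus at most $(1+r^2)^j(1+r)^{2n-2j}$. Also $(1+r)^{2n}r^{-k}\le(2n+1)M$. Cauchy's estimate gives

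$$|\kappa_Q|\le(2n+1)\big(1-2x(1-x)\big)^j\le(2n+1)\,e^{-k^2/(20n)}.$$

### C.2 Evolution of a Pauli String

**Lemma 5.** *If $\epsilon\le1$, there is a universal constant $C$ such that, for every string $Q$ and every $t\ge0$,*

$$\Big|G_Q(t)-\sum_mw_m(t)\kappa_Q^m\Big|\le C\sqrt\epsilon\,(1+t)^7 .$$

*Proof.* Let $|\mathrm{Im}\,z|=|\mathrm{Im}\,z'|=\nu\le1$. Put $\mathcal R=(z-H)^{-1}$ and $\mathbb E\mathcal R=r\mathbb 1$. Primes denote the same objects at $z'$.

We have $\partial_P\mathcal R=M^{-1/2}\mathcal RP\mathcal R$. The Gaussian Poincaré inequality and the orthonormality of Pauli strings give, for any string $Q'$,

$$\mathrm{Var}\,\mathrm{tr}(Q'\mathcal RQ)\le\frac1M\,\mathbb E\sum_P|\mathrm{tr}(P\mathcal RQQ'\mathcal R)|^2\le\frac1{M\nu^4}.$$

The sum of these variances over all $Q'$ is at most $\nu^{-2}$. Using the first bound for $Q'\in\mathcal S$ and the second for the rest, we get

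$$\|\mathcal N(\mathcal RQ)-r\kappa_QQ\|_{L^2}^2=\sum_{Q'}\kappa_{Q'}^2\,\mathrm{Var}\,\mathrm{tr}(Q'\mathcal RQ)\le\epsilon^2\nu^{-4}. \tag{20}$$

Let $\Gamma=\mathbb E\,\mathrm{tr}(\mathcal RQ\mathcal R'Q)$. Insert $z\mathcal R=\mathbb 1+H\mathcal R$ and integrate by parts:

$$zr=1+\mathbb E\,\mathrm{tr}[\mathcal N(\mathcal R)\mathcal R],$$

$$z\Gamma=r'+\mathbb E\,\mathrm{tr}[\mathcal N(\mathcal R)\mathcal RQ\mathcal R'Q]+\mathbb E\,\mathrm{tr}[\mathcal RQ\mathcal R'\,\mathcal N(\mathcal R'Q)].$$

By (20), these identities imply

$$|r^2-zr+1|\le\epsilon\nu^{-3},\qquad|(z-r-\kappa_Qr')\Gamma-r'|\le2\epsilon\nu^{-4}. \tag{21}$$

Let $s$ solve $s+1/s=z$ with $|s|<1$, so that $r^2-zr+1=(r-s)(r-1/s)$. The imaginary parts of $r$ and $s$ both have the sign opposite to that of $z$. Hence $|r-1/s|=|r+s-z|\ge\nu$, and $|r-s|\le\epsilon\nu^{-4}$.

Next, $\nu\le1/|s|-|s|\le2(1/|s|-1)$. It follows that $|1/s-\kappa_Qs'|\ge\nu/2$. With $|\Gamma|\le\nu^{-2}$, the second bound in (21) becomes

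$$\Big|\Gamma-\frac{ss'}{1-\kappa_Qss'}\Big|\le10\,\epsilon\,\nu^{-7}.$$

Let $T$ be the adjacency operator of the half-line $\{0,1,\dots\}$, with position operator $\hat m$. Its resolvent satisfies $\langle m|(z-T)^{-1}|0\rangle=s^{m+1}$. Therefore

$$\frac{ss'}{1-\kappa_Qss'}=\langle0|(z-T)^{-1}\,\kappa_Q^{\hat m}\,(z'-T)^{-1}|0\rangle .$$

Take $\nu=1/(1+t)$ and $\delta=\sqrt\epsilon$. Integrate against $e^{itz-\delta z^2}e^{-itz'-\delta z'^2}$ along the lines with imaginary part $\pm\nu$, using Cauchy's formula in each variable. The resulting error is $O(\epsilon\nu^{-7}/\delta)$.

Removing the factors $e^{-\delta H^2}$ and $e^{-\delta T^2}$ costs $O(\delta)$, because $\mathbb E\,\mathrm{tr}H^2=1$ and $\|T\|=2$. So $G_Q(t)$ equals $\langle0|e^{iTt}\kappa_Q^{\hat m}e^{-iTt}|0\rangle$ up to the stated error. Finally,

$$\langle m|e^{-iTt}|0\rangle=(-i)^m\,\frac{(m+1)J_{m+1}(2t)}t,$$

whose squared modulus is $w_m(t)$. ∎

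### C.3 Sensitivity and Entropy

**Sensitivity.** Put $P(u)=e^{iHu}Pe^{-iHu}$. The operator $\mathbb E[P(u)P(u')]$ commutes with every Pauli string, so it is the scalar $G_P(u-u')$. Duhamel's formula then gives

$$\mathcal D(t)=\int_0^t\!\!\int_0^tG(u-u')\,du\,du',\qquad G=\frac1M\sum_{P\in\mathcal P}G_P . \tag{22}$$

The function $G$ is even. All but a fraction $\epsilon^2$ of the strings in $\mathcal P$ have $|\kappa_P|\le\epsilon$. By Lemma 5, $G(u)=w_0(u)+O(\sqrt\epsilon\,n^7)$ for $|u|\le n$. Since $w_0$ is integrable, $\mathcal D(t)=O(1+t)$ for $t\le n$.

**Entropy.** We have $\mathrm{Tr}[\bar\rho\,Q]=G_Q(t)\langle\psi(0)|Q|\psi(0)\rangle$. So $\bar\rho$ is diagonal and permutation invariant. Let $a=|A|$, and let $W$ be the number of ones in $A$ under this distribution. Then

$$S(\bar\rho_A)=\mathbb E\log\binom aW+S(W), \tag{23}$$

where $S(W)$ is the Shannon entropy. With $y=1-2W/a$, this equals $a\,\mathbb Eh(y)+O(\log n)$. We may assume $a\ge\sqrt n$, since otherwise the required estimate is trivial.

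Fix $l\ge1$ and put $\kappa_l=\kappa_{Z_1\cdots Z_l}$. By Lemma 5, uniformly for $t\le n$,

$$\mathbb E\,y^l=G_{Z_1\cdots Z_l}(t)+O(l^2/a)=\sum_mw_m(t)\kappa_l^m+o(1).$$

We claim that $\sup_m|\kappa_l^m-\kappa^{lm}|\to0$. This is trivial for the GUE. For the other ensembles it suffices to consider subsequences along which $k/n$ converges.

- If the limit is positive, a random $P$ acts on $l$ fixed sites asymptotically independently. Then $\kappa_l-\kappa^l\to0$, while $|\kappa|$ stays away from one.
- If the limit is zero, $P$ meets two of the relevant sites or Majoranas with probability $O(k^2/n^2)$. Then $\log\kappa_l=(1+o(1))\,l\log\kappa$.

The claim follows in both cases.

Every moment of $y$ thus agrees asymptotically with the corresponding moment of $\kappa^m$ under the weights $w_m(t)$. Approximating $h$ uniformly by polynomials on $[-1,1]$ gives

$$\mathbb Eh(y)=\sum_mw_m(t)h(\kappa^m)+o(1),$$

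uniformly for $t\le n$. This completes the estimates used in Theorem 3.

**The limit (19).** Extend the amplitudes $\langle m|e^{-iTt}|0\rangle$ to an odd function of $j=m+1\in\mathbb Z$. Its Fourier transform is proportional to $\sin\vartheta\,e^{-2it\cos\vartheta}$. By Parseval's identity, the characteristic function of $j/t$ tends to $\frac1\pi\int_{-\pi}^\pi e^{2i\xi\sin\vartheta}\sin^2\vartheta\,d\vartheta$ as $t\to\infty$.

So $m/t$ converges in law to $2\sin\vartheta$, where $\vartheta$ has density $\frac2\pi\sin^2\vartheta$ on $[0,\pi]$. At $t=\tau/(1-\kappa)$ we have $\kappa^m=e^{-(1+o(1))\tau m/t}$, which gives (19).

## D Proof of Theorem 4

Conjugation by a Pauli string flips the couplings of the terms that anticommute with it. Hence $\mathbb E\,\partial_{P_1}\cdots\partial_{P_m}e^{-iHt}$ transforms like the product $P_1\cdots P_m$, and is a multiple of that product. By Duhamel's formula its norm is at most $(t/\sqrt M)^m$. With (4) and (5),

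$$\bar\rho^{(m)}:=\mathbb E_g|\psi_m\rangle\langle\psi_m|\le\frac{t^{2m}}{m!}\,\mathcal N^m\big(|\psi(0)\rangle\langle\psi(0)|\big). \tag{24}$$

Let $W$ count the ones in $A$, as before, and put $\zeta=W/k$. After $m$ independent random strings have acted, $\zeta\le m$.

For fixed $m$ we also have $\zeta\to cfm$ in probability. Indeed, each string flips $(cf+o(1))k$ sites of $A$ with probability tending to one. The expected number of sites hit more than once is $O(m^2k^2/n)=o(k)$.

By (24) and dominated convergence, $\sum_m\mathrm{Tr}[\bar\rho^{(m)}|\zeta-cfm|]\to0$. Together with (6) and (24), this shows that under $\bar\rho$,

$$\mathbb E\zeta=cf\,\mathcal D(t)+o(1),\qquad\mathbb E\zeta^2=O(1),\qquad\mathbb EW\le k\,\mathcal D(t)\le kt^2 .$$

The bounds $(a/W)^W\le\binom aW\le(ea/W)^W$ give

$$\log\binom aW=k\zeta\log\frac nk+O\big(k(1+\zeta^2)\big).$$

Also $S(W)\le1+\log(1+\mathbb EW)=o(k)$. Substituting in (23),

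$$S(\bar\rho_A)=\big(cf\,\mathcal D(t)+o(1)\big)\,k\log\frac nk .$$

If $f<1/2$, (14) gives $\chi_A=O(\log n)$. This is $o(k\log(n/k))$, and the theorem follows.

If $f=1/2$, the upper bound follows from $\chi_A\ge0$. For the lower bound, the mean entanglement entropy is concave in $|A|$ by strong subadditivity, and symmetric about $n/2$. It is therefore nondecreasing up to $n/2$. Apply the result at $f'<1/2$ and let $f'\uparrow1/2$. ∎

The bound $\mathbb EW\le kt^2$ holds for every $k$. For fixed $k$ and $t$, (23) then gives $\mathbb E_gS(\rho_A)\le S(\bar\rho_A)=O(\log n)$, as stated in Section 5.5.
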